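# The worst-case order of weighted empiricals based on pairwise independent random variables

Claude

*Autonomous unpublished manuscript*

For real random variables $X_j$ and numbers $w_j$, let $D_n=\sup_x\max_{N\le n}|\sum_1^N w_j(I_{[X_j\le x]}-P[X_j\le x])|$. For every ordered list of weights we find, within absolute constant factors, the largest value of $ED_n$ under pairwise independence. It is given by an explicit recursion, and it is reached by uniform variables any three of which are independent. We deduce a necessary and sufficient condition for $D_n=O(a_n)$ to hold w.p. 1 for all pairwise independent sequences, when $a_n$ is constant, or when $a_n\uparrow\infty$ and $w_n=O(a_n^\theta)$ for some $\theta<1$. For $w_j\equiv1$, the rate $n^{1/2}(\log n)^\delta$ holds for all such sequences exactly when $\delta>5/2$.

*Key words and phrases.* Glivenko–Cantelli theorem, weighted empiricals, pairwise independence, orthogonal series.

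## 1. Introduction

Let $X_1,X_2,\dots$ be real random variables and put $Z_j(x)=I_{[X_j\le x]}-P[X_j\le x]$. For $\mathbf w_n=(w_1,\dots,w_n)$, with $\|\mathbf w_n\|_2^2=\sum_1^nw_j^2$, let

$$D_n=\sup_x\max_{N\le n}\Big|\sum_1^Nw_jZ_j(x)\Big|.$$

(A further supremum over convex combinations of the values at $x$ and $x-$ does not change $D_n$.) For independent $X_j$, Singh (1975) proved an exponential bound for $D_n$, and derived a series condition sufficient for $D_n=O(a_n)$ w.p. 1. With $w_j\equiv1$ this gives

$$D_n=O((n\log n)^{1/2})\quad\text{w.p. }1.\tag{1}$$

Marcus and Zinn (1984) later obtained the iterated logarithm rate for independent variables.

We ask how far the hypothesis of independence can be weakened. Independence of every four variables still gives (1), as we show in Section 3. Pairwise independence costs a factor $\log n$ already for the maximum of a random walk with steps $\pm1$ (Narayanan (2018)). We determine the cost for $D_n$ with arbitrary weights. Unlike Singh's bound, it depends on the order in which the weights are listed.

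Discard zero weights, and set $p_j=w_j^2/\|\mathbf w_n\|_2^2$ and $t_j=p_1+\dots+p_j$. For $l\ge0$, let $\nu_l$ be the measure on $(0,1]$ that puts mass $p_j$ at $t_j$ for each $j$ with $p_j\le2^{-l}$. Let $\mathcal D_k$ be the partition of $(0,1]$ into the intervals $(i2^{-k},(i+1)2^{-k}]$. For $I\in\mathcal D_k$, with left and right halves $I'$ and $I''$, define

$$\gamma(I)=\sum_{l\ge k}\nu_l(I)^{1/2},\qquad \Gamma(I)=\gamma(I)+\{\Gamma(I')^2+\Gamma(I'')^2\}^{1/2},\tag{2}$$

starting from $\Gamma(I)=0$ when $2^{-k}<\min p_j$. Put

$$\Phi(\mathbf w_n)=\|\mathbf w_n\|_2\,\Gamma((0,1]),\qquad\Phi(\mathbf 0)=0.$$

Variables are called *triplewise independent* if any three of them are independent.

**THEOREM 1.** *There is an absolute constant $c>0$ such that the following hold for every $n$ and every $\mathbf w_n\ne\mathbf0$.*

(a) *If $X_1,\dots,X_n$ are pairwise independent, with any distributions, then $(ED_n^2)^{1/2}\le13\,\Phi(\mathbf w_n)$.*

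(b) *If $1\le M\le\exp\{c(\Phi(\mathbf w_n)/\|\mathbf w_n\|_2)^{1/2}\}$, then there are triplewise independent $X_1,\dots,X_n$, uniform on $(0,1]$, with*

$$P[D_n\ge cM\Phi(\mathbf w_n)]\ge cM^{-2}.$$

Taking $M=1$ shows that the largest value of $ED_n$ is of order $\Phi(\mathbf w_n)$. For the stated range of $M$, not even the Chebyshev bound implied by (a) can be improved beyond constants.

For a block $B$ of consecutive indices, write $\Phi(B)$ and $D(B)$ for the quantities formed from that block alone.

**THEOREM 2.** *Let $w_1,w_2,\dots$ be real numbers.*

(a) *If $\sup_n\Phi(\mathbf w_n)<\infty$, then $\sup_nD_n<\infty$ w.p. 1 for every pairwise independent sequence. Otherwise $D_n\to\infty$ w.p. 1 for some triplewise independent uniform sequence.*

(b) *Let $1\le a_n\uparrow\infty$ and $B_r=\{j:2^r\le a_j<2^{r+1}\}$. If*

$$\sum_r4^{-r}\Phi(B_r)^2<\infty,\tag{3}$$

*then $D_n=o(a_n)$ w.p. 1 for every pairwise independent sequence. If (3) fails and $w_n=O(a_n^\theta)$ for some $0\le\theta<1$, then $\limsup D_n/a_n=\infty$ w.p. 1 for some triplewise independent uniform sequence.*

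## 2. Proofs of Theorems

Below, $c$ and $C$ are positive absolute constants whose values may change. In proving Theorem 1 we take all $w_j\ne0$ and $\|\mathbf w_n\|_2=1$. Write $\Phi=\Phi(\mathbf w_n)$, so that $\Phi\ge1$. Define integers $e_j\ge0$ by $2^{-e_j-1}<w_j^2\le2^{-e_j}$.

For measures $\mu,\nu$ on $(0,1]$ let

$$A_k(\mu,\nu)=\sum_{I\in\mathcal D_k}\{\mu(I)\nu(I)\}^{1/2}.$$

By the Schwarz inequality, $A_k$ is nonincreasing in $k$. For $a,b\ge0$ we have $\max_{0\le q\le1}\{q^{1/2}a+(1-q)^{1/2}b\}=(a^2+b^2)^{1/2}$. Induction in (2) therefore shows that $\Gamma(I)$ is the maximum of $\sum_{J\subset I}\mu(J)^{1/2}\gamma(J)$ over probability measures $\mu$ on $I$, the sum being over dyadic $J$. Hence

$$\Phi=\max_\mu\sum_{0\le k\le l}A_k(\mu,\nu_l).\tag{4}$$

**PROOF OF THEOREM 1(a).** We may assume that the distributions are continuous. Indeed, let $F$ be the average of the $n$ distribution functions, and let $V_j$ be uniform variables independent of each other and of $(X_j)$. The variables $X_j^*=F(X_j-)+V_j(F(X_j)-F(X_j-))$ are pairwise independent and have densities. W.p. 1, $X_j\le x$ is equivalent to $X_j^*\le F(x)$ for all $x$.

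For $I\in\mathcal D_k$, let $A=\{j:t_j\in I,\ e_j\ge k\}$ and $G(I)=\sup_x|\sum_Aw_jZ_j(x)|$. We first show that

$$\|G(I)\|_{L^2}\le6\gamma(I).\tag{5}$$

Since $t_j-t_{j-1}=w_j^2$, the measure $\sum_Aw_j^2P[X_j\in\cdot\,]$ has mass at most $2^{1-k}$. Bisect the line repeatedly with respect to this measure. This gives nested partitions $\mathcal L_k=\{\mathbb R\},\mathcal L_{k+1},\dots$, in which the intervals of $\mathcal L_l$ have mass at most $2^{1-l}$.

Put $Z_j(L)=I_{[X_j\in L]}-P[X_j\in L]$. Expand $Z_j(x)$ along the left endpoints of the intervals containing $x$, stopping at level $e_j$. This gives

$$G(I)\le\sum_{l>k}\max_{L\in\mathcal L_l}\Big|\sum_{j\in A,\,e_j\ge l}w_jZ_j(L)\Big|+\sum_{l\ge k}\max_{L\in\mathcal L_l}\sum_{j\in A,\,e_j=l}|w_j|\{Z_j(L)+2P[X_j\in L]\}.\tag{6}$$

Bound the square of a maximum by the sum of the squares. By pairwise independence, each of the two centered parts at level $l$ then has $L^2$ norm at most $\nu_l(I)^{1/2}$. Also

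$$\sum_{j\in A,\,e_j=l}|w_j|P[X_j\in L]\le2^{(l+1)/2}\min\{2^{1-l},\nu_l(I)\}\le2\nu_l(I)^{1/2}.\tag{7}$$

This proves (5).

Now fix $N$, and let $I_k\in\mathcal D_k$ contain $t_N$. For each $e$, at most two indices satisfy $e_j=e$ and $t_j\in I_e$. These indices have total absolute weight at most $2\sum_e2^{-e/2}<7$. The other indices $j\le N$ form the disjoint sets $\{j:t_j\in I_k',\ e_j\ge k+1\}$, where $k$ runs over the levels with $I_{k+1}=I_k''$. Consequently

$$D_n\le7+\max_t\sum_{I\ni t}G(I').\tag{8}$$

Let $G^*(I)=\max_{t\in I}\sum_{t\in J\subset I}G(J')$. Then

$$G^*(I)\le G(I')+\{G^*(I')^2+G^*(I'')^2\}^{1/2}.$$

Since $\gamma(I')\le\gamma(I)$, (2) and (5) give $\|G^*(I)\|_{L^2}\le6\Gamma(I)$ by induction. Thus $\|D_n\|_{L^2}\le7+6\Phi\le13\Phi$. ∎

We reduce part (b) to two lemmas. The first supplies a bias that accumulates up to a random index. The second realizes that bias with triplewise independent variables.

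**LEMMA 1.** *Let $K\ge256$ be a power of 4. Let $\mu$ be a probability measure on $(0,1]$, and let $\nu$ be a measure with $\nu(J)\le3\cdot2^{-k}$ for $J\in\mathcal D_k$, $k\le K$. There is a function $\varphi(t,s)$, constant on products of members of $\mathcal D_K$, which is the kernel of a contraction from $L^2(\nu)$ to $L^2(\mu)$ and satisfies*

$$\iint_{s\le t}\varphi(t,s)\,d\nu(s)\,d\mu(t)\ge c\sum_{k<64K}A_k(\mu,\nu)-C\{K^{1/2}A_0(\mu,\nu)+K^{-2}\}.\tag{9}$$

For the second lemma, consider finitely many disjoint finite sets $\beta$ of indices, called *batches*, which are divided into *classes*. Each class has its own integer $m$ and number $R\ge1$. It also has a Euclidean space $\mathcal H$ of arrays $(f_\beta)$, indexed by the batches of the class. Each $f_\beta$ is constant on $m$ equal cells of $(0,1]$ and has integral zero, and the norm is $|f|^2=\sum_\beta\int f_\beta^2$.

**LEMMA 2.** *Suppose that in each class $\dim\mathcal H\le R^2$, and every $|\beta|/m$ is a multiple of 8 not less than $16R^2$. Let $v=(v_\beta)$ be a symmetrically distributed random array whose parts in different classes are uncorrelated. Suppose that its part in each class lies in $\mathcal H$, has norm at most $R$, and has covariance operator at most $\frac14\mathrm{Id}$.*

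*Then, by further randomization, one can define triplewise independent uniform variables $X_j$ with the following property. Conditionally on the original probability space, $X_j$ has density $1+|\beta|^{-1/2}v_\beta$ for $j\in\beta$.*

**PROOF OF THEOREM 1(b).** Let $K_0$ be the least power of 4 that is at least $\max(K_*,\log_2M)$. Here $K_*\ge256$ is an absolute constant, fixed below. The letter $K$ will run over the powers of 4 from $K_0$ on.

*Classes and batches.* Class $K$ consists of the indices with $16K\le e_j<64K$. Let $\nu^K=\sum w_j^2\delta_{t_j}$, summed over this class, and let $s_K^2$ be its mass. If $s_K>0$, taking $\mu=\nu^K/s_K^2$ in (4) shows that

$$K^2s_K\le\Phi.\tag{10}$$

From now on, let $\mu$ be the average of Lebesgue measure and a maximizer in (4). Then $\mu(J)\ge2^{-K-1}$ for $J\in\mathcal D_K$. By subadditivity of the square root,

$$\Phi\le CK_0^2+C\sum_KK\sum_{k<64K}A_k(\mu,\nu^K).\tag{11}$$

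Split class $K$ according to the sign of $w_j$, the value of $e_j$, and the member of $\mathcal D_K$ containing $t_j$. There are at most $96K2^K\le2^{2K}$ pieces. Remove fewer than $2^{6K}$ indices from each piece so that its size becomes a multiple of $2^{6K}$. The nonempty remainders are the batches. The removed indices have $\sum w_j^2\le2^{-8K}$. Every index outside the batches receives a uniform variable independent of everything else.

Let $\bar w_\beta$ be the mean weight in $\beta$, and put

$$\omega_\beta=\bar w_\beta|\beta|^{1/2},\qquad\tilde\nu^K=\sum_{\beta\text{ in class }K}\ \sum_{j\in\beta}\bar w_\beta w_j\,\delta_{t_j}.$$

Thus $\tilde\nu^K$ gives mass $\omega_\beta^2$ to the points of batch $\beta$. Within a batch, $2^{-1/2}\le\bar w_\beta/w_j\le2^{1/2}$. Hence $\tilde\nu^K$ satisfies the hypothesis of Lemma 1, and

$$A_k(\mu,\tilde\nu^K)\ge2^{-1/4}\{A_k(\mu,\nu^K)-2^{-4K}\},\qquad A_0(\mu,\tilde\nu^K)\le2^{1/4}s_K.$$

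Let $\varphi_K$ be the kernel that Lemma 1 provides, and let $\mathcal T_K$ be the corresponding left side of (9). By (9)–(11),

$$\sum_KK\mathcal T_K\ge c\Phi-CK_0^2-CK_0^{-1/2}\Phi.$$

Fix $K_*$ so large that the last term is at most half of the first. Then

$$\sum_KK\mathcal T_K\ge c\Phi-C\log^2(2M).\tag{12}$$

*A bias in $x$.* Let $\xi$ be uniform on $(0,1]$, and let $L_l\in\mathcal D_l$ contain $\xi$. Put $\epsilon_l=1$ if $\xi$ lies in the middle half of $L_l$, and $\epsilon_l=-1$ otherwise. Define

$$\psi_l=\epsilon_l2^l(I_{L_l'}-I_{L_l''}),\qquad\Psi_K=\sum_{K/4\le l<K}\psi_l.$$

The random function $\psi_l$ is determined by $L_{l+2}$, and has mean zero given $L_{l+1}$. So different $\psi_l$ are uncorrelated. Moreover, $E(\int f\psi_l)^2$ is the sum of the squared Haar coefficients of $f$ at level $l$. Finally, $\int_0^\xi\psi_l=\epsilon_l2^l\operatorname{dist}(\xi,\partial L_l)$ has mean $\frac12\cdot\frac38-\frac12\cdot\frac18=\frac18$. Therefore the $\Psi_K$ are uncorrelated, and

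$$E\Big(\int f\Psi_K\Big)^2\le\int f^2,\qquad\int\Psi_K^2\le2^K,\qquad E\int_0^\xi\Psi_K=\frac{3K}{32}.\tag{13}$$

*The variables.* Let $\tau$ have law $\mu$. Let $\sigma$ equal $\pm M$ with probability $1/(2M^2)$ each, and 0 otherwise. Take $\sigma,\tau,\xi$ independent. For a batch $\beta$ of class $K$, set

$$v_\beta=\tfrac12\,\sigma\,\omega_\beta\,\varphi_K(\tau,t_j)\,\Psi_K\qquad(j\in\beta).$$

This does not depend on the choice of $j\in\beta$.

We verify the hypotheses of Lemma 2 with $m=2^K$ and $R=2^{2K}$. The conditions on dimension and batch size hold by construction. The array is symmetric because of $\sigma$, and different classes are uncorrelated because the $\Psi_K$ are. Since $\varphi_K$ defines a contraction, $\int\varphi_K(\tau,s)^2d\tilde\nu^K(s)\le2^{K+1}$. So the part $v^K$ in class $K$ has $|v^K|\le M2^K\le R$.

For $f\in\mathcal H$, put $u_\beta=\int f_\beta\Psi_K$. Given $\xi$, apply the contraction to the function equal to $u_\beta/\omega_\beta$ on the points of $\beta$. With (13), this gives

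$$E\langle f,v^K\rangle^2\le\tfrac14E\sum_\beta u_\beta^2\le\tfrac14|f|^2.$$

Take the variables of Lemma 2, and let $S=\sum_{t_j\le\tau}w_jZ_j(\xi)$, so that $|S|\le D_n$. Then

$$E[S\mid\sigma,\tau,\xi]=\frac\sigma2\sum_K\int_{s\le\tau}\varphi_K(\tau,s)\,d\tilde\nu^K(s)\int_0^\xi\Psi_K.$$

Hence $E[S\mid\sigma]=\frac3{64}\sigma\sum_KK\mathcal T_K$. By (12), there is an absolute $C_1$ such that $\Phi\ge C_1\log^2(2M)$ implies

$$E[D_n\mid\sigma\ne0]\ge cM\Phi.$$

Part (a) gives $E[D_n^2\mid\sigma\ne0]\le169M^2\Phi^2$. Since $P[\sigma\ne0]=M^{-2}$, the Paley–Zygmund inequality yields the required bound.

It remains to check the range of $M$. If $\log^2M\le\Phi/(4C_1)$, then $\Phi\ge C_1\log^2(2M)$ holds whenever $\Phi\ge2C_1$. If instead $\Phi<2C_1$, then $M\le e$. In that case independent uniform variables suffice, because the Paley–Zygmund inequality at $x=\frac12$ gives $P[D_n\ge\frac14]\ge\frac3{16}$. ∎

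**PROOF OF LEMMA 1.** Write $A_k=A_k(\mu,\nu)$. Let $\Delta:L^2(\nu)\to L^2(\mu)$ have kernel $I_{[s\le t]}$. Let $\Delta_k$ be its compression to the $\mathcal D_k$-measurable functions in both spaces, and let $T_k=\|\Delta_k\|_1$ be the trace norm. By trace duality, some admissible $\varphi$ makes the left side of (9) equal to $T_K$. We bound $T_K$ from below.

Fix $k$ with $16\le k\le K/4$, and fix $I\in\mathcal D_k$. Number the members of $\mathcal D_{4k}$ inside $I$ from left to right. Let their masses be $\mu_a,\nu_a$, and put $\rho_a=(\mu_a\nu_a)^{1/2}$ and $\rho_I=\sum_a\rho_a$.

Let $S_I$ be the compression of the kernel $2I_{[s\le t]}-1$ to the $\mathcal D_{4k}$-measurable functions on $I$. In the bases of normalized indicators, its off-diagonal entries are $\operatorname{sgn}(a-b)(\mu_a\nu_b)^{1/2}$.

Choose adjacent real intervals $O_a$, in order, with lengths $\rho_a$. For $a\ne b$ and $\rho_a\rho_b>0$, put

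$$H_{ab}=\frac1{\pi(\rho_a\rho_b)^{1/2}}\int_{O_a}\int_{O_b}\frac{dy\,dx}{x-y},$$

and let all other entries be zero. The matrix $H$ is a compression of the Hilbert transform, so it is a contraction. It is antisymmetric, and nonnegative for $a>b$. Since $(\mu_a\nu_b)^{1/2}+(\mu_b\nu_a)^{1/2}\ge2(\rho_a\rho_b)^{1/2}$, pairing $S_I$ with $H$ gives

$$\|S_I\|_1\ge\frac2\pi\sum_{a>b}\int_{O_a}\int_{O_b}\frac{dy\,dx}{x-y}=\frac2\pi\sum_a\rho_a\log\frac{\rho_I}{\rho_a}.\tag{14}$$

The equality follows by telescoping: for adjacent intervals of lengths $u$ and $u'$, the integral is $(u+u')\log(u+u')-u\log u-u'\log u'$.

Let $P_I$ and $Q_I$ be the projections, in $L^2(\mu)$ and $L^2(\nu)$, onto the $\mathcal D_{4k}$-measurable functions supported in $I$ with integral zero. Then $P_I\Delta Q_I=\frac12P_IS_IQ_I$. The difference $S_I-P_IS_IQ_I$ is a sum of two operators of rank at most one, each of norm at most $\{\mu(I)\nu(I)\}^{1/2}$.

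In each space, the ranges of these projections are orthogonal to one another and to the $\mathcal D_k$-measurable functions. The trace norm of an operator is at least the sum of the trace norms of its diagonal blocks. Thus

$$T_{4k}\ge T_k+\sum_I\|P_I\Delta Q_I\|_1\ge T_k+\tfrac12\sum_I\|S_I\|_1-A_k.\tag{15}$$

By hypothesis, $\rho_a\le3^{1/2}2^{-2k}$. So if $\rho_I\ge2^{-3k/2}$, every logarithm in (14) is at least $k/4$. The other intervals $I$ contribute at most $2^{-k/2}$ to $\sum_I\rho_I=A_{4k}$. Hence (14) and (15) give

$$T_{4k}\ge T_k+\frac k{4\pi}(A_{4k}-2^{-k/2})-A_0.\tag{16}$$

Let $k_0$ be the least power of 4 not below $K^{1/2}$, and sum (16) over $k=k_0,4k_0,\dots,K/4$. The negative terms total at most $C(K^{1/2}A_0+K^{-2})$. By monotonicity,

$$\sum_{r<64K}A_r\le4k_0A_0+252\sum_kkA_{4k},$$

where the last sum is over the same values of $k$. This proves (9). ∎

**PROOF OF LEMMA 2.** We construct cell counts $N_\beta\in\mathbb Z_+^m$ with total $|\beta|$. Given the counts, the indices of each batch are allotted to the cells uniformly at random, and each $X_j$ is placed uniformly in its cell. All these choices are independent.

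The conditional probability that three given indices fall in given cells is a polynomial of degree at most three in the counts. Independent multinomial counts produce independent uniform variables. So it suffices to match their joint moments up to order three, while arranging the stated conditional means.

Put $\lambda_\beta=|\beta|/m$. Identify $v_\beta$ with the vector $V_\beta\in\mathbb R^m$ of its cell values divided by $m^{1/2}$. This identification is an isometry onto the zero-sum vectors. Let $\Pi$ be the projection onto those vectors. A multinomial count vector has mean $\lambda_\beta\mathbf1$ and covariance $\lambda_\beta\Pi$.

*Rounding.* Let $U$ be a sum of three independent variables uniform on $[-\frac12,\frac12]$, and let $\eta$ be a sum of four. For real $z$, the integer nearest to $z+U$ has the same first three moments as $z+\eta$. Indeed, it equals $i$ with probability $f(i-z)$, where $f$ is the density of $\eta$. The Fourier transform of $f$ has fourth-order zeros at the nonzero integers, so Poisson summation gives the claim.

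Given a zero-sum vector $Y\in\mathbb R^m$, round its first $m-1$ partial sums independently in this way, and then take differences. The result $Y^*$ is an integer zero-sum vector, within 4 of $Y$ in each coordinate. Its joint moments up to order three are those of $Y+\zeta$, where

$$\zeta_i=\eta_i-\eta_{i-1},\qquad\eta_0=\eta_m=0,$$

and the other $\eta_i$ are independent copies of $\eta$. The vector $\zeta$ is symmetric, and its covariance $\Sigma$ is at most $\frac43\Pi$.

*Completing the covariance.* In each class, consider the operator

$$\tfrac12\mathrm{Id}-\operatorname{Cov}(V)-\bigoplus_\beta\lambda_\beta^{-1}\Sigma$$

on $\mathcal H$. It is nonnegative because $\lambda_\beta\ge16$, and its trace is at most $R^2$. It is therefore the covariance of a symmetric random vector $V'$ with $|V'|\le R$. To obtain $V'$, choose a unit eigenvector with probability proportional to its eigenvalue, and multiply it by a random sign and by the square root of the trace. Choose these vectors independently for different classes, and independently of the original space.

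Let $Y_\beta=\lambda_\beta^{1/2}(V_\beta+V'_\beta)$, and round the batches independently. The $Y_\beta^*$ have mean zero, covariances $\frac12\lambda_\beta\Pi$, no cross-covariances, and vanishing joint third moments. Their coordinates are bounded in absolute value by

$$2R\lambda_\beta^{1/2}+4\le\tfrac34\lambda_\beta.$$

Finally, let $Q_\beta$ be independent multinomial vectors with $|\beta|/8$ trials and $m$ equally likely cells, independent of all the rest. Set

$$N_\beta=\tfrac34\lambda_\beta\mathbf1+2Q_\beta+Y_\beta^*.$$

These are nonnegative integer vectors with the right totals. The term $2Q_\beta$ supplies $4/8$ of the required covariance and $8/8$ of the required third cumulant. So all joint cumulants up to order three are correct. Conditionally on the original space, $N_\beta$ has mean $\lambda_\beta\mathbf1+\lambda_\beta^{1/2}V_\beta$, which gives the stated density. ∎

**PROOF OF THEOREM 2.** We use two simple facts. Independent blocks of triplewise independent variables form a triplewise independent sequence. Also, $D(B)\le2D_{\max B}$.

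(a) The first assertion follows from Theorem 1(a) and monotone convergence. For the second, note that the supremum of $\|D(B)\|_{L^2}$ over pairwise independent variables is subadditive under concatenation of blocks. By Theorem 1 it is comparable to $\Phi(B)$. So if $\Phi(\mathbf w_n)$ is unbounded, there are successive blocks on which $\Phi$ tends to infinity. Apply Theorem 1(b) with $M=1$ independently on these blocks, and use the Borel–Cantelli lemma.

(b) Under (3), $\sum4^{-r}D(B_r)^2<\infty$ w.p. 1. Hence, for $n\in B_r$, $D_n\le\sum_{i\le r}D(B_i)=o(2^r)=o(a_n)$.

Suppose (3) fails. Put $\pi_r=\min\{1,4^{-r}\Phi(B_r)^2\}$, and keep only the $r\ge1$ with $\pi_r\ge r^{-2}$. Over these $r$, $\sum\pi_r$ still diverges. Choose $u_r\to\infty$ with $1\le u_r\le r$ and $\sum\pi_r/u_r^2=\infty$. Let $M_r=u_r\pi_r^{-1/2}$, so that $1\le M_r\le r^2$.

We check that $M_r$ is admissible in Theorem 1(b). Let $\Lambda_r$ be the value of $\Gamma((0,1])$ for $B_r$. Let $\kappa_r$ be the ratio of the Euclidean norm of its weights to their largest absolute value. Then $\Lambda_r\ge\gamma((0,1])\ge2\log_2\kappa_r$. So

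$$\Lambda_r2^{\Lambda_r/2}\ge\Lambda_r\kappa_r=\frac{\Phi(B_r)}{\max_{B_r}|w_j|}\ge\text{const}\cdot\frac{2^{(1-\theta)r}}r.$$

Thus $\Lambda_r$ grows at least linearly, and $M_r$ is admissible for large $r$.

Apply Theorem 1(b) independently on these blocks, and use independent uniform variables elsewhere. Then $P[D(B_r)\ge cu_r2^r]\ge c\pi_r/u_r^2$. The Borel–Cantelli lemma completes the proof. ∎

## 3. Remarks

**Equal weights.** For $w_j\equiv1$ and $e=\lfloor\log_2n\rfloor$, (4) gives $\Phi=n^{1/2}(e+1)(e+2)/2$. If $a_n\sim n^{1/2}(\log n)^\delta$, then $|B_r|$ is of order $4^rr^{-2\delta}$. So (3) holds exactly when $\delta>5/2$. Since $a_n$ is nondecreasing, the same threshold governs $\sup_x|\sum_1^nZ_j(x)|$. The exponent $5/2$ is familiar as an upper bound in metric discrepancy theory (Erdős and Koksma (1949)). Theorem 2 shows that even triplewise independence does not lower it.

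**Four variables suffice.** Suppose that any four $X_j$ are independent, and that $\|\mathbf w_n\|_2=1$. Consider a centered sum at level $l$ in (6), and let $q=\sum w_j^2P[X_j\in L]\le2^{1-l}$, summed over its indices. Its fourth moment is at most $3q^2+2^{-l}q\le7\cdot2^{-l}q$. The numbers $q$ add up to at most 1 over $I\in\mathcal D_k$ and $L\in\mathcal L_l$. With the middle bound in (7), this gives

$$\Big\|\max_{I\in\mathcal D_k}G(I)\Big\|_{L^4}\le C\sum_{l\ge k}2^{-l/4}.$$

By (8), $ED_n^4\le C\|\mathbf w_n\|_2^4$ for all weights. The Borel–Cantelli lemma along $n=2^r$ now gives (1). Thus four is the least order of independence that guarantees Singh's rate.

**The order of the weights matters.** For $g=1,\dots,G$, take a group of $n_g=2^{4^g}$ weights equal to $16^{-g}n_g^{-1/2}$.

First list the groups one after another. An initial segment consists of whole groups and part of one more. By (5), the whole groups contribute $O(\sum4^{-g})$ in $L^2$. By Theorem 1(a), the maximum over the partial groups contributes $O(G^{1/2})$. So $\Phi\le CG^{1/2}$ by Theorem 1(b).

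Now give the $i$th weight of group $g$ the label $i/n_g$, and list all weights by increasing label. Let $\mu$ be uniform on the points $t_j$ of group $G$. Any interval $I$ contains at least $n_g\mu(I)-2$ points of group $g$. Hence $\|\mathbf w_n\|_2A_k(\mu,\nu_l)\ge\frac34\,16^{-g}$ for $k\le4^{g-1}<l\le4^g$. By (4), $\Phi\ge cG$ for the same weights in this order.

**Earlier work and methods.** The closest results concern orthogonal series, with one parameter and an arbitrary orthonormal system. Tandori (1962) characterized the coefficients giving unconditional almost everywhere convergence. Paszkiewicz (2010) did so for convergence in a given order; see also Bednorz (2013) and Talagrand (2021). The sum $\gamma((0,1])$ and the doubly exponential classes are of Tandori's type, while (2) and (4) are modelled on Paszkiewicz's criterion as presented by Bednorz and Talagrand. Those theorems do not yield Theorem 1. Here the two suprema interact, and the summands at all $x$ must be indicators of the same uniform variables.

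The dyadic splitting in part (a) is that of Rademacher and Menshov. The use of the Hilbert kernel against a triangular matrix is classical (Kwapień and Pełczyński (1970)). Narayanan (2018) used a randomly located bias followed by a correction of covariances, and proved a fourth-moment bound for fourwise independent walks. The rounding in Lemma 2 is the nonsubtractive dither of Gray and Stockham (1993).

**A remaining question.** Some growth restriction is needed for the converse in Theorem 2(b). For $w_n=a_n=2^n$, condition (3) fails, although $D_n\le2a_n$ surely. We have not determined the criterion for $D_n=O(a_n)$ when $a_n\uparrow\infty$ and $w_n=O(a_n^\theta)$ fails for every $\theta<1$.
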